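# The Worst-Case Cost and Signal Threshold of LASSO-Based Diagnosis for Normal Mean Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zou, Jiang and Tsung (2011) isolate faulty process parameters by minimizing an extended BIC along the adaptive LASSO path. We study how far the computational and statistical guarantees of this procedure can be taken. Our setting is a mean shift in a standardized $d$-variate normal process, with estimated covariance and a fixed weight exponent $r>0$.

For fixed $d\ge14$ and growing samples, we construct increasingly collinear processes with a single fault whose path, with probability tending to one, has at least $3^{d-14}$ linear pieces and never selects the true model. This count is within a constant factor of the largest possible. A fixed process can still force $3^{\lfloor d/3\rfloor-13}$ pieces with high probability.

We then allow $k\le d/2$ faults and variance inflation factors up to $v$, where $d\to\infty$ more slowly than the sample sizes, $k^2v\to\infty$, and $v$ is bounded away from one. The sharp worst-case threshold for the path to contain the true sign pattern is $\{k(\sqrt v-1/\sqrt v)/2\}^{1/r}\sqrt{2\log d}$ standard errors. Coordinatewise thresholding succeeds above $2\sqrt{2\log d}$.

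**Keywords:** Adaptive LASSO; Fault Isolation; Lower Bound; Sharp Threshold; Solution Path; Variance Inflation Factor

## 1 Introduction

When a multivariate control chart signals, the engineer must decide which variables have moved. Decompositions of Hotelling's $T^2$ (Mason et al. 1995) and step-down tests (Sullivan et al. 2007) do this by examining many subsets of the variables. Zou, Jiang and Tsung (2011) avoid the enumeration. They apply the adaptive LASSO (Zou 2006) to a least-squares approximation of the two-sample likelihood (Wang and Leng 2007), trace its path by the LARS algorithm (Efron et al. 2004), and choose a model by the extended BIC (EBIC) of Chen and Chen (2008). They report that this LEB procedure costs about as much as a least-squares fit, and they prove its consistency for a fixed process. We ask how far these two properties extend.

For the ordinary LASSO with $d$ linearly independent predictors, Mairal and Yu (2012) showed that the path has at most $(3^d+1)/2$ linear pieces and that this number is attained. Gärtner et al. (2012) gave an exponential example for support vector machines. These examples use carefully chosen deterministic data, and Li and Singer (2018) showed that independent perturbations of the design make the LASSO path polynomially long.

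These results do not settle the cost of diagnosis, where the data are noisy, few variables are faulty, and the penalty weights depend on the same noise. Moreover, with the usual exponent $r=1$, rescaling the weights to one makes every least-squares coefficient equal to $\pm1$. An arbitrary LASSO example therefore cannot be imported by a change of scale.

On the statistical side, Huang et al. (2008), Zou and Zhang (2009) and Wang et al. (2009) give sufficient conditions for consistency in growing dimension. Qian and Yang (2013) observed that collinearity harms least-squares weights, and Ebrahimi et al. (2018) found by simulation that LEB is outperformed for some covariance matrices. The closest lower bound we know is due to van de Geer et al. (2011). They show that a weighted irrepresentable condition is essentially necessary, and that with $k$ relevant variables it can require the weights to be separated by a factor of order $\sqrt k$.

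We show that the worst-case length of the diagnostic path is of exact order $3^d$, even with sampling noise and only one fault. We also find, under the growth conditions of Section 4, the exact worst-case shift needed to recover the faults and their directions. When variance inflation factors are at most $v$, the required separation of the weights is $k(\sqrt v-1/\sqrt v)/2$.

Section 2 describes the procedure. Section 3 treats its cost and Section 4 its accuracy. Section 5 discusses what remains open, and the Appendices contain the proofs.

## 2 LASSO-Based Diagnosis of a Mean Shift

We observe independent $d$-variate normal samples of sizes $n_1,n_2>d$, taken before and after a change. Their means differ by $\delta$. Their common covariance $\Sigma$ is a nonsingular correlation matrix; for $r=1$ this standardization loses no generality. Let $S=\{j:\delta_j\ne0\}$ be the faulty set and $N$ its complement. With sample means $\bar x_i$ and sample covariances $\widehat\Sigma_i$, put

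$$n=\frac{n_1n_2}{n_1+n_2},\qquad z=\sqrt n(\bar x_2-\bar x_1),\qquad \widehat\Sigma=n\Big(\frac{\widehat\Sigma_1}{n_1}+\frac{\widehat\Sigma_2}{n_2}\Big).$$

Then $z=\beta+\xi$, where $\beta=\sqrt n\,\delta$ and $\xi\sim N_d(0,\Sigma)$ is independent of $\widehat\Sigma$.

Write $g(b)=(z-b)^T\widehat\Sigma^{-1}(z-b)$. For a fixed $r>0$, the adaptive LASSO path is

$$\widehat b(\theta)=\arg\min_b\Big\{\tfrac12g(b)+\theta\sum_j|z_j|^{-r}|b_j|\Big\},\qquad\theta>0.\tag{1}$$

LEB reports the point of this path that minimizes

$$\mathrm{EBIC}(b)=g(b)+(\log n+2\log d)\,|\mathrm{supp}(b)|.$$

Its authors suggest $r=0.5$ or $r=1$.

We use the standard optimality conditions. A vector $b$ solves (1) if and only if $\psi=\widehat\Sigma^{-1}(z-b)$ satisfies

$$|\psi_j|\le\theta|z_j|^{-r}\ \text{ for all }j,\qquad \psi_j=\theta|z_j|^{-r}\mathrm{sgn}(b_j)\ \text{ if }b_j\ne0.\tag{2}$$

Equivalently, $\psi$ solves the dual problem

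$$\text{minimize }\ \tfrac12\psi^T\widehat\Sigma\psi-z^T\psi\quad\text{subject to }|\psi_j|\le\theta|z_j|^{-r}\text{ for all }j.\tag{3}$$

## 3 The Length of the Solution Path

Let $K$ be the number of linear pieces of (1). Tracing the path takes at least $K-1$ steps, and the bound of Mairal and Yu gives $K\le(3^d+1)/2$.

**Theorem 1** *Fix $r>0$ and $d\ge14$, and let $n\to\infty$. Suppose that only the first variable is faulty.*

*(a) If its shift satisfies $\sqrt n\,\delta_1\to\infty$, there are correlation matrices $\Sigma_n$ such that*

$$\Pr\big\{K\ge3^{d-14}\ \text{ and }\ \mathrm{supp}\,\widehat b(\theta)\ne S\text{ for all }\theta>0\big\}\to1.$$

*(b) For each $\varepsilon>0$ there is a fixed correlation matrix $\Sigma$ such that, for every fixed $\delta_1\ne0$,*

$$\liminf\Pr\big\{K\ge3^{\lfloor d/3\rfloor-13}\big\}\ge1-\varepsilon.$$

In part (a) the shift may be as large as we like. For $d\ge38$, LARS then takes more steps than there are subsets, and no rule for choosing $\theta$ gives the right diagnosis. The matrices $\Sigma_n$ approach singularity, so this does not contradict consistency for a fixed process.

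Part (b) lies within the assumptions of Zou, Jiang and Tsung's consistency theorem. Those assumptions therefore yield no polynomial bound on the path length.

The proof is in Appendix B. A common factor dominates the in-control variables and makes their random weights almost equal. In return, it forces their dual variables to sum to zero. We build a path that folds three times at each of almost all the variables, and add a feedback term so that a constant fraction of the folds respect this constraint. Threefold folding is the mechanism of Mairal and Yu, and the composition of folding maps is familiar from neural networks (Telgarsky 2016).

## 4 The Smallest Diagnosable Shift

### 4.1 A sharp threshold

The variance inflation factor of variable $j$ is $(\Sigma^{-1})_{jj}$. Let $\mathcal C(k,v,\mu)$ consist of the pairs $(\delta,\Sigma)$ with

$$1\le|S|\le k,\qquad\max_j(\Sigma^{-1})_{jj}\le v,\qquad\min_{j\in S}\sqrt n\,|\delta_j|\ge\mu.$$

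All parameters except $r$ may depend on $n$. We assume

$$d\to\infty,\quad d/n\to0,\quad k\le d/2,\quad\liminf v>1,\quad k^2v\to\infty,\tag{4}$$

and define

$$\tau=\sqrt{2\log d},\qquad\Gamma=\frac k2\Big(\sqrt v-\frac1{\sqrt v}\Big),\qquad\mu_*=\Gamma^{1/r}\tau.$$

The worst-case probability that the path contains the faults with their correct directions is

$$\pi(\mu)=\inf_{\mathcal C(k,v,\mu)}\Pr\{\mathrm{sgn}\,\widehat b(\theta)=\mathrm{sgn}\,\delta\text{ for some }\theta>0\}.$$

**Theorem 2** *Fix $r>0$ and assume (4).*

*(i) If $\liminf\mu/\mu_*>1$, then $\pi(\mu)\to1$.*

*(ii) If $\limsup\mu/\mu_*<1$, then $\limsup\pi(\mu)\le1/2$. If in addition $v$ is bounded, then $\pi(\mu)\to0$.*

*(iii) If $r\le1$, $\log k=o(\log d)$ and $dk^2v=o(n)$, then (ii) remains true when the event defining $\pi$ requires only $\mathrm{supp}\,\widehat b(\theta)=S$.*

The lower bound applies to every method of tuning. The next result concerns tuning by EBIC.

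**Theorem 3** *Fix $r>0$ and assume (4). If $\mu^2/(k\log n)\to\infty$ and*

$$\limsup\Big(\frac\tau\mu\Big)^r\Big(\Gamma+\frac{2k\sqrt v\,\tau}{\sqrt{\log n}}\Big)<1,\tag{5}$$

*then LEB recovers $\mathrm{sgn}\,\delta$ with probability tending to one, uniformly over $\mathcal C(k,v,\mu)$. Minimizing EBIC over all $b\in\mathbb R^d$ does so without condition (5).*

Both proofs are in Appendix C. Under (4), they show that $\mu_*$ is the sharp threshold for sign recovery by LEB itself whenever $\log d=o(\log n)$ and $k\log n=o(\mu_*^2)$. If instead $\log n=O(\log d)$ and $r<2$, that threshold is of exact order $\mu_*$.

For comparison, the rule that flags $j$ when $|z_j|>\tau$ is uniformly consistent over all correlation matrices once $\mu>2\tau$. For a given shift, the worst-case sample size needed by the LASSO path is larger by the factor $\Gamma^{2/r}/4$. This is of order $k^2v$ for $r=1$ and $k^4v^2$ for $r=0.5$.

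### 4.2 A least favorable process

Let $|S|=k$ and $p=d-k$. Take independent standard normal variables $Z_1,Z_2,\varepsilon_1,\dots,\varepsilon_d$, and let $\bar\varepsilon$ be the average of $\varepsilon_j$ over $N$. The lower bound uses the covariance matrix of

$$\begin{aligned}\xi_i&=\sqrt{1-1/v}\;\frac{Z_1+Z_2}{\sqrt2}+\frac{\varepsilon_i}{\sqrt v},&&i\in S,\\ \xi_j&=c_1(\varepsilon_j-\bar\varepsilon)+\frac{c_2Z_1}{p},&&j\in N,\end{aligned}\tag{6}$$

where $c_2^2=2/(v-1)$ and $c_1^2=(1-c_2^2/p^2)/(1-1/p)$.

One may think of the in-control variables as flows obeying an approximate mass balance. Their imbalance $c_2Z_1$ is correlated with a disturbance shared by the faulty variables. Every correlation between an in-control variable and another variable is $O(1/d)$, so pairwise correlations give little warning of the difficulty.

## 5 Concluding Remarks

For normal mean shifts, replacing subset search by the adaptive LASSO path can increase both the computation and the required shift. Evaluating (1) on a grid avoids the first problem but not the second.

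Three questions remain open. The examples in Theorem 1 are extremely collinear, and we have not determined the typical path length under bounded variance inflation. For a fixed process with one fault, we have only placed the exponential growth rate between $3^{1/3}$ and $3$. Finally, Theorem 2 does not give the constant when $k$ and $v$ both stay bounded.

## Appendices

### Appendix A: Preliminaries

Let $\eta=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|$ in the operator norm. Its distribution does not depend on $\Sigma$. The matrix $\widehat\Sigma$ is a convex combination of two sample covariances, each based on at least $n$ observations. The standard bound for Gaussian matrices (Davidson and Szarek 2001) therefore gives $\eta=O_p(\sqrt{d/n})$ when $d=o(n)$. By definition,

$$(1-\eta)\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma,\qquad|x^T(\widehat\Sigma-\Sigma)y|\le\eta\sqrt{x^T\Sigma x}\sqrt{y^T\Sigma y}.\tag{A.1}$$

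The same inequalities hold for corresponding principal submatrices and Schur complements.

We also use the following consequence of the normal tail bound. As $d\to\infty$, any $d$ centered normal variables all lie within $\tau$ standard deviations of zero with probability tending to one.

### Appendix B: Proof of Theorem 1

Write $[x]=\max\{-1,\min(x,1)\}$. Given numbers $c_{ij}$ for $0\le j<i\le m$, define the odd continuous function $U=(U_0,\dots,U_m)$ by

$$U_0(t)=t,\qquad U_i(t)=\Big[\sum_{j<i}c_{ij}U_j(t)\Big].\tag{B.1}$$

**Lemma 1** *For $m\ge12$ there are numbers $c_{ij}$ with $c_{10}\ne0$, a linear form $\ell$, and $3^{m-12}$ disjoint closed intervals in $(0,1/4]$ with the following properties. The values of $\ell(U)$ at the ends of each interval are nonzero and of opposite signs, and $|U_1+\dots+U_m|<1/4$ on each interval.*

*Proof.* Put $\alpha_i=3/(m-i+3)$. For a word $\sigma$ with letters in $\{-1,0,1\}$, set $\nu_0=0$ and

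$$\nu_i=\begin{cases}\nu_{i-1}+\sigma_i,&\sigma_i\ne0,\\(1-\alpha_i)\nu_{i-1},&\sigma_i=0.\end{cases}$$

Call the word admissible if $|\alpha_i\nu_{i-1}|<1$ at each of its positions.

*Counting words.* For uniformly random letters, $M_i=\nu_i/(m-i+2)$ is a martingale, and $\alpha_i\nu_{i-1}=3M_{i-1}$. Stop it when $|M_i|\ge1/3$. Up to that time $|\nu_i-\nu_{i-1}|\le1$, so the stopped martingale has variance at most $\sum_{l\ge11}l^{-2}<2/21$ at time $m-9$. By Chebyshev's inequality, it has stopped by then with probability at most $6/7$.

Append nine zeros to each unstopped word of length $m-9$. A zero in position $i$ multiplies $M$ by $(m-i)/(m-i+2)$. We thus obtain at least $3^{m-9}/7$ admissible words of length $m$ with $\nu_m=0$.

*Realizing words.* Set $\ell_0=t$ and $V_0=0$. For constants $A_i>0$, define

$$U_i=[A_i\ell_{i-1}-\alpha_iV_{i-1}],\qquad V_i=V_{i-1}+U_i,\qquad\ell_i=2(U_i+\alpha_iV_{i-1})-A_i\ell_{i-1}.$$

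This has the form (B.1), with $c_{10}=A_1$.

We claim that, for each $i$ and $\epsilon>0$, one can choose $A_1,\dots,A_i$ and disjoint closed intervals $I_\sigma\subset[-1/4,1/4]$, indexed by the admissible words of length $i$, such that:

- $\ell_i$ has strictly opposite signs at the ends of $I_\sigma$;
- $|V_i-\nu_i|<\epsilon$ on $I_\sigma$.

For $i=0$, take the whole interval. For the inductive step, consider the admissible words of length $i-1$ for which $c=\alpha_i\nu_{i-1}$ lies in $(-1,1)$. Choose $h>0$ below $\epsilon/2$ and below all the numbers $1-|c|$, and apply the claim for $i-1$ with tolerance $h/5$. Take $A_i$ so large that the range of $x=A_i\ell_{i-1}$ on each $I_\sigma$ contains $[-5,5]$.

On $I_\sigma$, the function $U_i$ is within $h/5$ of $[x-c]$, and $\ell_i$ is within $4h/5$ of

$$\phi(x)=2([x-c]+c)-x.$$

The zeros of $\phi$ are $2(c-1)$, $0$ and $2(c+1)$. At these points $[x-c]$ equals $-1$, $-c$ and $1$, the three possible increments of $\nu$. The closed intervals of radius $h$ about the zeros are disjoint, and $\phi$ has slope $1$ or $-1$ on each.

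By continuity, each of these three intervals is the image under $x$ of a subinterval of $I_\sigma$, with ends mapped to ends. Across such a subinterval $\ell_i$ changes sign, and on it $|V_i-\nu_i|\le7h/5<\epsilon$. This proves the claim.

Take $i=m$, $\epsilon=1/4$ and $\ell=\ell_m$, and keep the words with $\nu_m=0$. At least $(3^{m-9}/7-1)/2\ge3^{m-12}$ of their intervals lie strictly on one side of zero. By oddness we may take this side to be the positive one. $\square$

Call the ends of these intervals *test points*, and put $E_i(u)=u_i-\sum_{j<i}c_{ij}u_j$.

**Step 1: a change of variables.** Let $B$ have full column rank, let $D$ be the diagonal matrix of its column norms $D_j$, and take $\Sigma=D^{-1}B^TBD^{-1}$. We may write $\xi=D^{-1}B^T\omega$ with $\omega$ standard normal.

In both constructions one row of $B$ is $Lf^T$, where $f$ is the indicator of the in-control variables and $L\to\infty$. All other entries are $O(\sqrt L)$. Let $\zeta$ be the entry of $\omega$ for this row. Substituting $\psi=\kappa Du$ with $\kappa=\theta/(L|\zeta|^r)$ turns (3) into

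$$\text{minimize }\ \tfrac12u^TD\widehat\Sigma Du-\kappa^{-1}(\beta^TDu+\omega^TBu),\qquad|u_j|\le R_j:=\frac{L|\zeta|^r}{D_j|z_j|^r}.\tag{B.2}$$

If $f_j=1$, then $D_j/L\to1$ and $z_j\to\zeta$, so $R_j\to1$.

The solution of (B.2) is continuous and piecewise affine in $1/\kappa$, with at most $K$ pieces. A nonconstant affine function has at most one zero. Hence $K$ is at least the number of disjoint intervals across which a given linear form of the solution strictly changes sign.

**Step 2: the count in (a).** Take $m=d-2$ and label the variables $0,\dots,m+1$, with variable $0$ faulty. Thus $\beta_0\to\infty$. For a test point $t$, minimize

$$J_t(u)=\tfrac12u_0^2-tu_0+\tfrac12\sum_{i=1}^m\rho^{2i}E_i(u)^2$$

over $u_0\in\mathbb R$ and $|u_1|,\dots,|u_m|\le1$. The minimizer is unique. It has $|u_0|\le2t$ because $J_t(0)=0$. Its coordinatewise optimality conditions give

$$u_0=t+O(\rho^2),\qquad u_i=\Big[\sum_{j<i}c_{ij}u_j+O(\rho^2)\Big].$$

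It therefore tends to $U(t)$ as $\rho\to0$. Fix $\rho>0$ so small that the strict inequalities of Lemma 1 hold for the minimizers at all test points.

Append $u_{m+1}=-\sum_{i=1}^mu_i$ and call the result $u^*(t)$. This is the unique minimizer of $J_t$ subject to $f^Tu=0$ and $|u_j|\le1$ for $j\ge1$.

Define the lower triangular matrix $B$ by

$$y=Bu=\big(u_0,\ \rho E_1(u),\dots,\rho^mE_m(u),\ Lf^Tu\big)^T,$$

and choose $L=L_n$ with $L/\beta_0^r\to\infty$. Then $D_0$ is constant and $R_0\to\infty$ in probability. By (A.1), $D\widehat\Sigma D=B^TGB$ with $G\to I$ in probability. At $\kappa^{-1}=t/(\beta_0D_0)$, the objective in (B.2) is

$$\tfrac12y^TGy-tu_0-\frac{t}{\beta_0D_0}\,\omega^Ty.$$

Argue along subsequences on which the convergences are almost sure. A multiple $(1-o(1))u^*(t)$ is feasible, and its objective value tends to $J_t(u^*(t))$. Since $|u_0|\le\|y\|$, the minimizers have bounded $y$. Consequently $f^Tu\to0$, and every limit point is feasible for the limiting problem with value at most $J_t(u^*(t))$.

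The minimizers thus converge in probability to $u^*(t)$ at each of the finitely many test points. By Step 1, $K\ge3^{m-12}=3^{d-14}$ with probability tending to one.

**Step 3: the path in (a) misses the fault.** Suppose $\mathrm{supp}\,\widehat b(\theta)=\{0\}$. Then $|u_0|=R_0$, and the gradient of the objective in (B.2) vanishes in the coordinates of $N$. Since $B$ is triangular and invertible, this says

$$y_N=\kappa^{-1}G_{NN}^{-1}\omega_N-G_{NN}^{-1}G_{N0}\,y_0.$$

On the other hand, $y_i/y_0=-\rho^ic_{i0}+o_p(1)$ for $i=1,2$, uniformly in $\theta$. Thus $(\rho c_{10},\rho^2c_{20})+o_p(1)$ is a multiple of $(\omega_1,\omega_2)+o_p(1)$, which forces

$$|\rho c_{10}\omega_2-\rho^2c_{20}\omega_1|\le o_p(1).$$

The left side is the absolute value of a fixed nondegenerate normal variable. The event therefore has probability tending to zero, and (a) is proved.

**Step 4: proof of (b).** Let $m=\lfloor d/3\rfloor-1$. We may assume $m\ge12$, since otherwise the bound is trivial. We construct a block of $3m+2$ in-control variables with dual coordinates

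$$x=(u_0,\dots,u_{m+1},\ p_1^+,p_1^-,\dots,p_m^+,p_m^-).$$

The remaining variables, including the faulty one, are mutually independent and independent of the block.

Choose $\gamma>0$ with $\gamma\sum_i|E_i|\le1/4$ on the cube $\|x\|_\infty\le1$. Choose $\rho>0$ with $\sum_{l>i}\rho^{l-i}|c_{li}|<1$ for all $i\ge1$. Put

$$Y(x)=\sum_i\rho^i(p_i^+-p_i^-),$$

$$P=\{x:\|x\|_\infty\le1,\ \mathbf 1^Tx=0,\ p_i^++p_i^-=\gamma E_i(u)\text{ for all }i\}.$$

On $P$ we have $|Y|\le\sum_i\rho^i(2-\gamma|E_i|)$. For fixed $u_0$, this bound is maximized over the cube only when $(u_0,\dots,u_m)=U(u_0)$. Indeed, if $u_i\ne[\sum_{j<i}c_{ij}u_j]$, moving $u_i$ toward that value strictly decreases $\sum_l\rho^l|E_l|$, by the choice of $\rho$.

When $|u_0|$ is close to a test point, the maximal bound is attained in $P$ with either sign of $Y$. This is because the coordinates other than $u_{m+1}$ then sum to less than one in absolute value. For such $u_0$, every maximizer or minimizer of $Y$ on the corresponding slice of $P$ therefore has $(u_0,\dots,u_m)=U(u_0)$.

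Let the rows of $B$ be the linear forms

$$L\mathbf 1^Tx,\qquad\sqrt L\,(p_i^++p_i^--\gamma E_i)\ \ (i\le m),\qquad u_0,\qquad\lambda Y,\qquad x_j/L\ \ (\text{all }j).$$

First consider the block alone, with its covariance known. Then (B.2) minimizes $\|Bx-s\omega\|^2$, where $s=1/\kappa$. Let $\omega'$ and $\omega''$ be the entries of $\omega$ for the rows $u_0$ and $\lambda Y$. Fix $\omega$ with $\zeta\omega'\omega''\ne0$, and take $s=t/|\omega'|$ for a test point $t$.

As $L\to\infty$, every limit point of the minimizers lies in $P$ and minimizes

$$(u_0-s\omega')^2+(\lambda Y-s\omega'')^2\tag{B.3}$$

over $P$. To see this, note that the first $m+1$ forms are linearly independent. Any point of $P$ can thus be shrunk slightly and moved by $O(L^{-1/2})$ to a feasible point at which their $m+1$ squared residuals vanish. Boundedness of these residuals at the minimizers puts the limit points in $P$. The rows $x_j/L$ contribute only a constant in the limit.

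Now let $\lambda\to0$. The minimizers of (B.3) have $u_0\to t\,\mathrm{sgn}(\omega')$. Once $\lambda\max_P|Y|<s|\omega''|$, they also maximize $\mathrm{sgn}(\omega'')Y$ on their slice. Hence $\ell(u)$ has the signs given by Lemma 1, all reversed if $\omega'<0$. Applying Fatou's lemma twice, we can fix $\lambda$ and then $L$ so that these $3^{m-12}$ strict sign changes occur with probability at least $1-\varepsilon$.

Finally, restore the other variables and the estimated covariance, and let $n\to\infty$. At the finitely many values of $\theta$ just used, the dual coordinates outside the block are $O_p(1)$. Also $\widehat\Sigma$ converges to the block diagonal matrix $\Sigma$. By strict convexity of (3), the block's dual solution converges in probability to the one above. The sign changes persist, and Step 1 gives (b). $\square$

### Appendix C: Proofs of Theorems 2 and 3

We condition on $\widehat\Sigma$ and may take $\eta=o(1)$. By (4), $\Gamma\to\infty$ and $\Gamma\asymp k\sqrt v$. Define

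$$h=\widehat\Sigma_{NN}^{-1}z_N,\qquad a(w)=\widehat\Sigma_{NN}^{-1}\widehat\Sigma_{NS}w,\qquad\widetilde z=z_S-\widehat\Sigma_{SN}h,$$

$$H=\widehat\Sigma_{SS}-\widehat\Sigma_{SN}\widehat\Sigma_{NN}^{-1}\widehat\Sigma_{NS},\qquad Q(Z)=z_Z^T\widehat\Sigma_{ZZ}^{-1}z_Z.$$

For signs $s_j$, $j\in S$, put $w_j=s_j|z_j|^{-r}$. By (2), $\widehat b(\theta)$ has support $S$ and these signs exactly when

$$\mathrm{sgn}(\widetilde z-\theta Hw)=s,\qquad|z_j|^r\,|h_j/\theta-a_j(w)|\le1\ \text{ for all }j\in N.\tag{C.1}$$

In that case $\widehat b_S=\widetilde z-\theta Hw$ and $g(\widehat b)=Q(N)+\theta^2w^THw$.

By (A.1), each $h_j$ has variance at most $(1+o(1))v$. The vector $\widetilde z$ has mean $\beta_S$ and covariance at most $(1+o(1))H$. The entries of $H$ are at most $1+o(1)$ in absolute value.

**Lemma 2** *Let $R$ be positive definite with $R_{jj}\le1$ and $(R^{-1})_{jj}\le v$ for all $j$. If $x^TRx\le1$, then $x_j^2\le v$ for all $j$. For each $\epsilon>0$, at most $2/\epsilon$ indices have $x_j^2>v-1+\epsilon$.*

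*Proof.* The matrix $F=R^{-1}-xx^T$ is positive semidefinite, which gives the first claim. Let $J$ be the exceptional set, of size $q\ge1$. Then $\mathrm{tr}\,F_{JJ}\le q(1-\epsilon)$ and

$$F_{JJ}+x_Jx_J^T=(R^{-1})_{JJ}\succeq(R_{JJ})^{-1}.$$

By interlacing, $\mathrm{tr}\,F_{JJ}$ is at least the sum of the reciprocals of the $q-1$ largest eigenvalues of $R_{JJ}$. Those eigenvalues sum to at most $q$, so $\mathrm{tr}\,F_{JJ}\ge(q-1)^2/q\ge q-2$. Hence $q\epsilon\le2$. $\square$

**Lemma 3** *Assume (4). Uniformly over $\mathcal C(k,v,\mu)$ and $\|w\|_\infty\le1$, we have $\|a(w)\|_\infty=O(\Gamma)$, and $|a_j(w)|\le(1+o(1))\Gamma$ for all but at most $\log d$ indices.*

*Proof.* The matrix $R=\widehat\Sigma/(1+\eta)$ satisfies the hypotheses of Lemma 2 with $v$ replaced by $(1+o(1))v$. Since $v$ is bounded away from one, this replacement does not affect the conclusion, and we keep the letter $v$.

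Let $w\ne0$ and $W^2=w^TR_{SS}w\le k^2$. The vector $x=(-w,2a(w))$ satisfies $x^TRx=W^2$, because $R_{NN}a(w)=R_{NS}w$. Lemma 2 gives $|a_j(w)|\le W\sqrt v/2$ for all $j$, and

$$|a_j(w)|\le\tfrac12W\sqrt{v-1+2/\log d}\tag{C.2}$$

with at most $\log d$ exceptions.

Next let $y=R(w,0)/W$, so that $y^TR^{-1}y=1$ and $W=w^Ty_S$. Apply Lemma 2 to the matrix $R^{-1}/v$ and the vector $\sqrt v\,y$, with $\epsilon=k^{-1/2}$. This gives

$$W\le k\sqrt{1-1/v+k^{-1/2}}+2\sqrt k.$$

We also have $W\le k$ and $\max(k,v)\to\infty$. It follows that $W\le(1+o(1))k\sqrt{1-1/v}$. Substituting in (C.2) completes the proof. $\square$

**Proof of Theorem 2(i).** Let $0<T=o(\mu)$ and take $\theta=T\mu^r/k$. With probability tending to one,

$$\|\xi\|_\infty\le\tau,\qquad\|h\|_\infty\le(1+o(1))\sqrt v\,\tau,\qquad\|\widetilde z-\beta_S\|_\infty\le2\tau.$$

Take $s=\mathrm{sgn}\,\beta_S$ and $w_j^0=s_j|\beta_j|^{-r}$. Since $\tau=o(\mu)$, we have $\|w-w^0\|_\infty=o(\mu^{-r})$. In particular $\|\theta Hw\|_\infty\le(1+o(1))T$, so the sign condition in (C.1) holds.

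Apply Lemma 3 to multiples of $w^0$ and $w-w^0$. It gives $|a_j(w)|\le(1+o(1))\Gamma\mu^{-r}$ outside a set of at most $\log d$ indices. This set depends on $w^0$ and $\widehat\Sigma$ but not on $\xi$. On it, $\max|z_j|=o_p(\tau)$ and $|a_j(w)|=O(\Gamma\mu^{-r})$. Therefore

$$\max_{j\in N}|z_j|^r|h_j/\theta-a_j(w)|\le(1+o_p(1))\Big(\frac\tau\mu\Big)^r\Big(\Gamma+\frac{k\sqrt v\,\tau}{T}\Big).\tag{C.3}$$

For $T=\sqrt{\tau\mu}$ the right side is $(1+o_p(1))(\mu_*/\mu)^r$. Hence (C.1) holds with probability tending to one, uniformly over the class. $\square$

**Proof of Theorem 2(ii).** We first check that (6) belongs to the class. All variances equal one. For large $d$ we have $c_1\ge1$, and $c_1\to1$. Each faulty variable has conditional variance at least $1/v$ given the others.

Given $Z_1+Z_2$, the in-control variables are independent of the faulty ones and have precision matrix

$$c_1^{-2}(I-\mathbf 1\mathbf 1^T/p)+(v-1)\mathbf 1\mathbf 1^T.$$

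Its diagonal entries are at most $v$. Removing $Z_1+Z_2$ from the conditioning can only increase a conditional variance, so all variance inflation factors are at most $v$.

Since $\sum_{j\in N}\xi_j=c_2Z_1$, we have

$$E\Big(\sum_{i\in S}\xi_i\,\Big|\,\xi_N\Big)=k\sqrt{\frac{1-1/v}{2}}\;Z_1=\Gamma\sum_{j\in N}\xi_j.$$

Thus $x=(\mathbf 1_S,-\Gamma\mathbf 1_N)$ satisfies $(\Sigma x)_N=0$ and $x^T\Sigma x\le k^2$. With $e_j$ a coordinate vector and $y=(0,\widehat\Sigma_{NN}^{-1}e_j)$, inequality (A.1) gives

$$|a_j(\mathbf 1)-\Gamma|=|y^T(\widehat\Sigma-\Sigma)x|=O(\eta k\sqrt v)=o(\Gamma).$$

Fix $\epsilon\in(0,1)$ with $\mu'=(1-\epsilon)\mu_*\ge\mu$ eventually, and set $\beta_S=\mu'\mathbf 1$. For the correct signs, $w=(1+o_p(1))\mu'^{-r}\mathbf 1$ entrywise. By Lemma 3, $a_j(w)=(1+o_p(1))\Gamma\mu'^{-r}$ uniformly in $j\in N$.

Let $J$ maximize $|\xi_j|$ over $N$. By (6), $|z_J|=(1+o_p(1))\tau$. Replacing $\xi$ by $-\xi$ preserves $J$ and reverses $h_J$, so $\Pr(h_J\le0)\ge1/2$. On this event, simultaneously for all $\theta>0$,

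$$|z_J|^r|h_J/\theta-a_J(w)|\ge(1+o_p(1))(1-\epsilon)^{-r}.$$

Thus (C.1) fails for every $\theta$ with probability at least $1/2-o(1)$.

If $v$ is bounded, let $J$ minimize $\xi_j$ over $N$ instead. We have $(\Sigma_{NN}^{-1}\xi_N)_j=(\varepsilon_j-\bar\varepsilon)/c_1+Z_1/c_2$. By (A.1), this differs from $h_j$ by a centered normal variable with standard deviation $o(1)$. Both $z_J$ and $h_J$ are then $-(1+o_p(1))\tau$, and the failure has probability tending to one. $\square$

**Proof of Theorem 2(iii).** We show that, in the same example, support $S$ with incorrect signs has probability tending to zero. We may now take $\eta k\sqrt v=o(1)$.

The population version of $H$ is $v^{-1}I+\tfrac12(1-1/v)\mathbf 1\mathbf 1^T$. Hence

$$\widetilde z_i=(1+o_p(1))\mu'\ \text{ uniformly in }i,\qquad\max_{i,j}|\widetilde z_i-\widetilde z_j|=O_p\big(\sqrt{\log(2k)/v}\big).\tag{C.4}$$

Suppose the sign condition in (C.1) holds with some $w_j<0$. Since $0<w^T\widehat b_S\le w^T\widetilde z$, some $w_i$ is positive. From $\widehat b_j<0$ we get $\theta k\mu'^{-r}\ge(1-o_p(1))\mu'$. By (A.1),

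$$(e_i-e_j)^THw=\frac{w_i-w_j}{v}+O_p\Big(\frac{\eta k\mu'^{-r}}{\sqrt v}\Big)=(2+o_p(1))\frac{\mu'^{-r}}{v}.$$

Thus $\widehat b_i>\widehat b_j$ requires $\widetilde z_i-\widetilde z_j\ge(2-o_p(1))\mu'/(kv)$. For $r\le1$ this is at least a constant multiple of $\tau/\sqrt v$. These estimates are uniform in $\theta$ and $s$, and they contradict (C.4) because $\log k=o(\log d)$. $\square$

**Proof of Theorem 3.** Take $T=\tfrac12\sqrt{\log n}$ in the proof of Theorem 2(i). By (5) and (C.3), with probability tending to one the path contains a vector $b^0$ with the correct signs and

$$g(b^0)\le Q(N)+(\tfrac14+o(1))\log n.$$

For the exhaustive search, $b^0=(\widetilde z,0)$ has these properties without (5). We show that every $b\in\mathbb R^d$ with a different sign pattern has larger EBIC.

For $A\subset N$, the difference $Q(N)-Q(N\setminus A)$ is the squared norm of a rank-$|A|$ projection of $\widehat\Sigma^{-1/2}\xi$. It is therefore stochastically at most $(1+o(1))\chi^2_{|A|}$. Chernoff's bound gives $\Pr(\chi^2_q>1.2q\tau^2)\le(\sqrt{10}\,d^{-1.08})^q$. By a union bound, with probability tending to one,

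$$Q(N)-Q(N\setminus A)\le\tfrac54|A|\tau^2\quad\text{for all }A\subset N.$$

For $j\in S$, let $\xi_{j,A}$ be the residual of $\xi_j$ on $\xi_{N\setminus A}$, with coefficients computed from $\widehat\Sigma$. Its variance is at most $1+o(1)$. A second union bound gives $|\xi_{j,A}|\le2\tau\sqrt{|A|+1}$ for all $j$ and $A$, with probability tending to one.

Now fix $b$ and put $A=\mathrm{supp}(b)\cap N$. Then $g(b)\ge Q(N\setminus A)$. Recall that $\tau^2\le2\log n$. If $b$ has the correct signs on $S$ and $A\ne\emptyset$, then

$$\mathrm{EBIC}(b)-\mathrm{EBIC}(b^0)\ge\big(\tfrac12|A|-\tfrac14-o(1)\big)\log n>0.$$

Otherwise $|\beta_j-b_j|\ge\mu$ for some $j\in S$. Restricting the Mahalanobis distance to the coordinates $(N\setminus A)\cup\{j\}$ gives

$$g(b)\ge Q(N\setminus A)+(1-o(1))(\beta_j-b_j+\xi_{j,A})^2.$$

Consequently

$$\mathrm{EBIC}(b)-\mathrm{EBIC}(b^0)\ge\big(\tfrac12|A|-3k-\tfrac14-o(1)\big)\log n+(1-o(1))\big(\mu-2\tau\sqrt{|A|+1}\big)_+^2.$$

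If $|A|\ge7k$, the first term is positive. If $|A|<7k$, the second term dominates because $\mu^2/(k\log n)\to\infty$. $\square$
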